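# Identification in Binary Choice Panel Data Models When Feedback Has Restricted Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary choice panel data models with fixed effects, discrete predetermined covariates, and unknown heterogeneous feedback. Bonhomme, Dano and Graham (2023) showed that, in the logit and most other models, point-identification fails at every panel length when all covariate paths can occur. We allow an arbitrary set of paths to have probability zero. For general link functions we extend their result to every support that never forces the covariate to change, which includes staggered adoption, and we remove their finite-heterogeneity and regularity assumptions. For the logit model we obtain a combinatorial condition on the support that is necessary and sufficient. When it holds, the identified set contains a neighborhood of the true coefficient. When it fails, the identified set is generically a null set, and is generically finite for a scalar coefficient. As an application, if a binary treatment always stops after a success, three periods identify its coefficient in closed form, whatever the rest of the feedback process.

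## 1 Introduction

Covariates that respond to past outcomes are often subject to rules as well. A policy may be irreversible, a contract may have a minimum duration, a training program may be open only to the unemployed, and a therapy may stop once it has worked. Such rules make some histories impossible. Among the remaining histories, selection can still depend on past outcomes and on unobserved heterogeneity in an unknown way.

Bonhomme, Dano and Graham (2023), hereafter BDG, study a binary choice model with link $F$, fixed effect $\alpha$, and one binary predetermined covariate with coefficient $\theta$. Their main result (Corollary 3) is that $\theta$ is not point-identified, for any number of periods, if $1$, $F(\alpha)$ and $F(\theta+\alpha)$ are linearly independent. They assume that $\alpha$ has finite support, that the population is a regular point of a Jacobian, and that feedback is interior, so every history can occur. They note that the last assumption excludes staggered adoption, and they leave non-interior feedback open.

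Interiority cannot simply be dropped. The logit coefficient is identified when the covariate follows a fixed non-constant path (Rasch, 1960). When the covariate is the lagged outcome, it is identified with three periods (Cox, 1958; Chamberlain, 1985), but not with two (Chamberlain, 2023).

Later work has gone in other directions; see Bonhomme (2025) for a review. Bonhomme, Dano and Graham (2025) extend functional differencing (Bonhomme, 2012) and characterize feedback-robust moments through integral equations. Shin (2025) studies Markovian feedback with interior transition probabilities. Botosaru, Loh and Muris (2024) and Chesher, Rosen and Zhang (2026) give general methods for characterizing identified sets. For dynamic logit models with strictly exogenous covariates, moment restrictions have been constructed and counted by Honoré and Weidner (2020), Kruiniger (2020), Dobronyi, Gu and Kim (2021), Kitazawa (2022) and Dano (2023). To our knowledge, this literature does not determine which supports of the feedback process permit identification.

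We ask two questions. How far beyond interior feedback does the negative result extend? And in the logit model, exactly where does it stop?

Theorem 1 addresses the first question. Under a linear independence condition, the identified set contains a neighborhood of $\theta$ whenever no history forces the covariate to change. The covariate may be any vector with finite support, $\alpha$ may be continuous, and no regularity condition is needed. BDG's main result is a special case.

Theorem 2, our main result, answers the second question for every support and every panel length. A backward recursion on the tree of possible histories yields an explicit basis of the logit model's moment restrictions. These restrictions describe the identified set exactly near $\theta$. They carry information on $\theta$ if and only if the tree violates a condition that we call balance.

Section 2 presents the model. Section 3 treats general links and Section 4 the logit. Section 5 works out two classes of supports, and Section 6 concludes. Proofs are in the appendix.

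## 2 The model

We observe the distribution $P$ of $(X^T,Y^T)$, where $T\ge2$ is fixed and $Z^t=(Z_1,\dots,Z_t)$. The outcome $Y_t$ is binary, and we call $Y_t=1$ a success. The covariate $X_t$ lies in a finite set $\mathcal X\subset\mathbb R^k$ with at least two elements, each of which occurs with positive probability in some period. The model is

$$\Pr(Y_t=1\mid Y^{t-1},X^t,\alpha)=F(\theta'X_t+\alpha),\qquad t=1,\dots,T.\tag{1}$$

Here $\theta$ belongs to an open set $\Theta\subset\mathbb R^k$, and $\alpha$ to a closed set $\mathcal S\subset\mathbb R$. The link $F$ is a known continuous distribution function, with $0<F(\theta'x+\alpha)<1$ on $\mathcal X\times\mathcal S$.

Three objects are unrestricted: the law of $X_1$, the law $\pi_{x_1}$ of $\alpha$ given $X_1=x_1$, and the feedback process

$$G(x\mid h,\alpha)=\Pr\big(X_{t+1}=x\mid (X^t,Y^t)=h,\alpha\big).$$

A value $\vartheta$ *generates* a distribution if that distribution arises from (1) with coefficient $\vartheta$ and some choice of these objects. As in BDG, the identified set $\Theta^I$ consists of all $\vartheta\in\Theta$ that generate $P$. We write $\mathcal S_{x_1}$ for the support of the population $\pi_{x_1}$. We call $\vartheta\in\mathbb R^k$ *separating* if the numbers $\vartheta'x$, $x\in\mathcal X$, are distinct. For a scalar covariate this means $\vartheta\neq0$.

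A *history* is a sequence $h=(x^t,y^t)$, $1\le t\le T$, that has positive probability under $P$. It is *complete* if $t=T$. A *node* is a sequence $n=(x^t,y^{t-1})$ with positive probability. Its period is $t$ and its covariate is $x(n)=x_t$. Both $(n,0)$ and $(n,1)$ are then histories. We call the tree of histories and nodes the *design*. The design is read off the data, and is not an additional assumption.

For an incomplete history $h$, let $A(h)$ be the set of $x$ such that $(h,x)$ is a node. We call $h$ *forced* if $A(h)$ has one element, and *free* otherwise. A *forced switch* is a history with $A(h)=\{x\}$ and $x\ne x_t$.

## 3 Failure of point-identification without forced switches

### 3.1 Assumptions and result

Our negative results require that the same histories be possible for all values of the fixed effect.

**Assumption 1.** For every incomplete history $h$ and every $x\in A(h)$, $G(x\mid h,\alpha)>0$ for $\pi_{x_1}$-almost all $\alpha$.

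This is a condition on the population only. The alternatives that define $\Theta^I$ remain unrestricted.

A *rule* $\sigma$ consists of a possible initial covariate $\sigma_1$ and a choice $\sigma(h)\in A(h)$ at each incomplete history that starts with $\sigma_1$. For $p=(p_x)_{x\in\mathcal X}$, let $f(\sigma,p)$ be the vector of probabilities of the complete histories when covariates follow $\sigma$ and the success probability at covariate $x$ is $p_x$. Its entries are polynomials in $p$. Put $p_x(\vartheta,\alpha)=F(\vartheta'x+\alpha)$.

The first lemma is a version of the equivalence between behavioral and mixed strategies in Kuhn (1953).

**Lemma 1.** *A probability vector $\widetilde P$ on the complete histories is generated by $\vartheta$ if and only if $\widetilde P=\int f(\sigma,p(\vartheta,\alpha))\,d\widetilde\lambda(\sigma,\alpha)$ for some probability measure $\widetilde\lambda$ on pairs $(\sigma,\alpha)$ with $\alpha\in\mathcal S$.*

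We identify a function $\phi$ of the complete history with a vector. Following Bonhomme, Dano and Graham (2025), we call $\phi$ *feedback and heterogeneity robust* (FHR) at $\vartheta$ if $\phi'f(\sigma,p(\vartheta,\alpha))=0$ for all $\sigma$ and all $\alpha\in\mathcal S$. By Lemma 1, such a function satisfies $\phi'P=0$ whenever $\vartheta\in\Theta^I$. We call $\phi$ *link-free* if $\phi'f(\sigma,p)=0$ for all $\sigma$ and all $p$. Finally, let

$$K^*=\{\phi:\ \phi'f(\sigma,p(\theta,\alpha))=0\text{ for all }\sigma\text{ and all }\alpha\in\mathcal S_{\sigma_1}\}.$$

**Lemma 2.** *Let Assumption 1 hold. Suppose that, for each $\vartheta$ near $\theta$, $K_\vartheta$ is a linear space of functions that are FHR at $\vartheta$, with $\dim K_\vartheta=\dim K^*$. Then there is $\varepsilon>0$ such that $\vartheta$ generates the probability vector $\widetilde P$ whenever*

$$\|\vartheta-\theta\|<\varepsilon,\qquad \|\widetilde P-P\|<\varepsilon,\qquad \widetilde P\perp K_\vartheta .$$

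*In particular, if every element of $K^*$ is link-free, then $\Theta^I$ contains a neighborhood of $\theta$.*

The proof reweights the population, in the spirit of the convexity argument in Chamberlain (2010). It takes the place of BDG's regularity assumption.

A *forced run* is a sequence of consecutive periods along a history in which every covariate value after the first is forced. Without forced switches, the covariate is constant along such a run. Let $r_x\ge1$ be the greatest length of a forced run with covariate $x$.

**Theorem 1.** *Let Assumption 1 hold, and suppose that the design has no forced switch. Suppose that, for all distinct $a,b\in\mathcal X$, the functions*

$$1,\qquad F(\theta'a+\alpha)^i\quad(1\le i\le r_a),\qquad F(\theta'b+\alpha)^j\quad(1\le j\le r_b)\tag{2}$$

*are linearly independent on each $\mathcal S_{x_1}$. Then $\Theta^I$ contains a neighborhood of $\theta$.*

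With a binary covariate and interior feedback, $r_0=r_1=1$ and (2) is BDG's condition. Theorem 1 therefore contains their Corollary 3. In the logit model, the functions (2) are independent when $\theta$ is separating and $\mathcal S_{x_1}$ has more than $r_a+r_b$ points; see Appendix D.

### 3.2 Staggered adoption

Let $\mathcal X=\{0,1\}$ and $X_1=0$. Let $A(h)=\{0,1\}$ if $x_t=0$, and $A(h)=\{1\}$ if $x_t=1$. In this design the condition in Theorem 1 is also necessary.

**Corollary 1.** *In the staggered adoption design, let Assumption 1 hold, let $F$ be strictly increasing, and let $\mathcal S=\mathcal S_0=\mathbb R$. Then $\theta$ is point-identified if and only if $F(\alpha)=Q(F(\theta+\alpha))$ for all $\alpha$, for some polynomial $Q$ of degree at most $T-1$.*

Thus a non-zero logit coefficient is not identified for any $T$. For the Gumbel link $F(u)=\exp(-e^{-u})$ we have $F(\alpha)=F(\theta+\alpha)^{e^\theta}$, so $\theta$ is identified exactly when $e^\theta\in\{1,\dots,T-1\}$.

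### 3.3 The probit model

With a binary covariate, forced switches do not help in the probit model.

**Corollary 2.** *Let $F$ be the standard normal distribution function. Suppose that Assumption 1 holds, $\theta$ is separating, and each $\mathcal S_{x_1}$ has a finite accumulation point. If the design has no forced switch, or if $|\mathcal X|=2$, then $\Theta^I$ contains a neighborhood of $\theta$.*

## 4 A necessary and sufficient condition in the logit model

In this section $F(u)=e^u/(1+e^u)$, $\theta$ is separating, and $\mathcal S$ has more than $|\mathcal X|T$ points. The design is arbitrary. For the negative results we also use the following condition.

**Assumption 2.** Each $\mathcal S_{x_1}$ has more than $|\mathcal X|T$ points.

### 4.1 Moment restrictions and the identified set

For $b\in\mathcal X$, set $D_b(h)=0$ at complete histories. Then define, backward in time,

$$D_b(h)=\min_{x\in A(h)}\Big\{\mathbf 1\{x=b\}+\max_{y\in\{0,1\}}D_b(h,x,y)\Big\},\qquad d_b(n)=\min_{y\in\{0,1\}}D_b(n,y).\tag{3}$$

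Thus $D_b(h)$ is the number of future periods with covariate $b$ that suitable outcomes can guarantee, however the covariates are chosen within the design.

Fix $\vartheta$ and $b$. For $0\le j\le D_b(h)$ and a polynomial $g$ of degree at most $j$, we construct a statistic $U_h(g,j)$ from the data that follow $h$. Under coefficient $\vartheta$, its mean will be $g(p_b)$ for every feedback process.

If $j=0$, then $g$ is a constant and $U_h(g,0)=g$. If $j\ge1$, let $(x,y)$ be the next covariate and outcome, and put $j^+=j-\mathbf 1\{x=b\}$ and $\rho=e^{\vartheta'(b-x)}$. By (3) we can fix in advance an outcome $y^*$, depending on $(h,x,b,j)$, such that $D_b(h,x,y^*)\ge j^+$. Any such choice will do. Set

$$U_h(g,j)=\begin{cases}g(y)&\text{if }y\ne y^*,\\ U_{(h,x,y)}(g^+,j^+)&\text{if }y=y^*,\end{cases}\tag{4}$$

where

$$g^+(u)=\begin{cases}g(0)+\dfrac{g(u)-g(0)}{u}\,\big[u+\rho(1-u)\big]&\text{if }y^*=1,\\[2ex] g(1)+\dfrac{g(u)-g(1)}{1-u}\,\big[1-u+u/\rho\big]&\text{if }y^*=0.\end{cases}\tag{5}$$

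The brackets equal one when $x=b$, so $g^+$ is a polynomial of degree at most $j^+$.

For each node $n$, of period $t$, each $b\in\mathcal X$ and each $1\le j\le d_b(n)$, define

$$\phi_{n,b,j}(\vartheta)=\mathbf 1\{(X^t,Y^{t-1})=n\}\Big[(1-Y_t)\,U_{(n,0)}(u^j,j)-e^{\vartheta'(b-x(n))}\,Y_t\,U_{(n,1)}\big(u^{j-1}(1-u),j\big)\Big].\tag{6}$$

**Proposition 1.**

*(i) For every $\vartheta\in\mathbb R^k$, the functions (6) are FHR at $\vartheta$.*

*(ii) If $\vartheta$ is separating, they form a basis of the functions that are FHR at $\vartheta$. This space therefore has dimension $N=\sum_n\sum_b d_b(n)$.*

*(iii) We have*

$$\Theta^I\subset\{\vartheta\in\Theta:\ \mathbb E[\phi_{n,b,j}(\vartheta)]=0\text{ for all }n,b,j\}.$$

*Under Assumptions 1 and 2, the two sets coincide in a neighborhood of $\theta$.*

For $j=1$, step (5) is the identity behind the transition functions of Dano (2023, Lemma 3), which are related to the transformations of Kitazawa (2022). We also borrow from Dano the use of poles and partial fractions. The new element is recursion (3), which determines the poles that survive when covariates are chosen by an unknown rule.

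Under interior feedback $N=0$. When $X_t=Y_{t-1}$, recursion (3) gives $2^T-2T$ restrictions per initial condition, in agreement with Kruiniger (2020) and Dobronyi, Gu and Kim (2021).

### 4.2 Main result

Having $N>0$ is not enough for identification, because the restrictions need not involve $\theta$. Under staggered adoption, for example, they only say that outcomes after adoption are exchangeable. We now determine when the restrictions are informative.

Let $n$ be a node of period $t$, and let $1\le j\le d_b(n)$. A *$(b,j)$-route from $n$* is a continuation $(y_t,x_{t+1},y_{t+1},\dots,x_s)$ within the design with two properties:

- $s$ is the $j$-th period after $t$ with covariate $b$;
- for $t\le\tau<s$, $D_b(x^\tau,y^\tau)$ is at least the number of periods among $\tau+1,\dots,s$ with covariate $b$.

Routes are the paths that recursion (4) can follow to its end. Divide the periods $t,\dots,s$ of a route into *spells*, meaning maximal stretches with a constant covariate. Two routes *match* if they have the same covariate sequence and the same number of successes in each spell other than the last.

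**Definition.** The design is *balanced* if, for all $n$, $b$ and $1\le j\le d_b(n)$, any two $(b,j)$-routes from $n$ match.

Balance depends only on which histories have positive probability. It does not involve $\theta$ or the numerical values of the covariates.

Let $\mathcal P_\theta$ be the set of distributions that are generated by $\theta$ and have the given design. It is convex by Lemma 1. "Almost every" refers to Lebesgue measure on its affine hull.

**Theorem 2.**

*(i) If the design is balanced and Assumptions 1 and 2 hold, then $\Theta^I$ contains a neighborhood of $\theta$. Almost every $P\in\mathcal P_\theta$ arises from a population that satisfies these two assumptions.*

*(ii) If the design is not balanced, there is a hyperplane that does not contain $\mathcal P_\theta$ and has the following property. For every $P\in\mathcal P_\theta$ outside it, $\Theta^I$ has Lebesgue measure zero. For these $P$, the set $\Theta^I$ is finite if $k=1$, and has at most $2T-3$ points if $\mathcal X=\{0,1\}$.*

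*In particular, a scalar coefficient is locally point-identified for almost every $P\in\mathcal P_\theta$ if and only if the design is not balanced.*

Interior feedback and the two-period dynamic logit model have no routes, so both are balanced. The fixed path $(X_1,X_2)=(0,1)$ is not balanced, since its two routes differ in $y_1$.

A forced switch need not destroy balance. Take $T=3$ and $X_1=X_2=0$, and let $X_3$ be forced to $1$ when $Y_1\ne Y_2$ and free otherwise. Both routes to the value $1$ have one success in their first spell, and the design is balanced. If the switch is instead forced when $Y_2=1$, the two routes have one and two successes, and balance fails.

**Remark 1.** Part (ii) cannot be extended to every $P$, and "finite" cannot be replaced by "a single point". Appendix G gives two unbalanced designs with a binary covariate. In the first, $\Theta^I$ contains an interval for some populations. In the second, $\Theta^I$ has exactly two points on a relatively open subset of $\mathcal P_\theta$.

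## 5 Two classes of designs

### 5.1 Markovian support

Let $\mathcal X=\{0,1\}$, suppose that both initial values occur, and let $A(h)=A(x_t,y_t)$ depend only on the latest covariate and outcome. Only the support is Markovian. The feedback probabilities may depend on the date, the whole history and $\alpha$. There are 81 such designs, and they can be classified globally.

**Corollary 3.** *Consider the logit model with Markovian support and $T\ge3$.*

*(i) If $A(x,y)=\{1-x\}$ for some $(x,y)$, then $\theta$ is point-identified in every population. In particular, if $A(1,1)=\{0\}$, then*

$$e^{-\theta}=\frac{\mathbb E\big[(1-Y_1)Y_2(1-X_2+X_2Y_3)\mid X_1=1\big]}{\mathbb E\big[Y_1(1-Y_2)-(1-Y_1)X_2Y_2(1-Y_3)\mid X_1=1\big]},\tag{7}$$

*and the denominator is positive.*

*(ii) In the remaining 16 designs, $\Theta^I$ contains an interval around $\theta$, provided that $\theta\ne0$ and Assumptions 1 and 2 hold.*

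Formula (7) covers a treatment that always stops after a success. It also covers a program that is available only after a failure. Who enters or stays after a failure is left unrestricted.

### 5.2 Staggered adoption with other covariates

Let $X_t=(W_t,Z_t')'$ and $\theta=(\beta,\gamma')'$, where $W_t$ is binary and non-decreasing in $t$. Suppose that both values of $W_{t+1}$ are possible after each incomplete history with $W_t=0$. The discrete vector $Z_t$ is arbitrary. It may contain time dummies and lagged outcomes, so forced switches may occur.

**Corollary 4.** *In this logit model, let $\theta$ be separating and let Assumptions 1 and 2 hold. Then, for every $T$, $\Theta^I$ contains $(\widetilde\beta,\gamma')'$ for all $\widetilde\beta$ near $\beta$.*

## 6 Conclusion

The failure of point-identification found by BDG extends well beyond interior feedback. In the logit model its boundary is the balance condition, which can be checked from the support of the data. When the condition fails, the functions (6) give estimating equations that are valid under any feedback with that support.

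Two restrictions remain. The covariates have finite support, and the negative results assume that the set of possible histories does not vary with the fixed effect.

# APPENDIX

## A Proofs of Lemmas 1 and 2

**Lemma 1.** Suppose that $\vartheta$ generates $\widetilde P$ with feedback $\widetilde G$. Move any mass that $\widetilde G(\cdot\mid h,\alpha)$ places outside $A(h)$ to an element of $A(h)$. The process leaves the design with probability zero, so its law is unchanged. Now draw $(\sigma_1,\alpha)$ from the law of $(X_1,\alpha)$, and draw the $\sigma(h)$ independently from $\widetilde G(\cdot\mid h,\alpha)$. The law of $(\sigma,\alpha)$ is the required $\widetilde\lambda$.

Conversely, draw $(\sigma,\alpha)$ from $\widetilde\lambda$. Set the covariates by $\sigma$, and draw each outcome with success probability $F(\vartheta'X_t+\alpha)$ given $(\sigma,\alpha)$ and the past. This probability depends only on $(X_t,\alpha)$, so (1) holds with coefficient $\vartheta$. The data have law $\widetilde P$. ∎

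**Lemma 2.** Let $\lambda$ be the measure just constructed, applied to the population. By Assumption 1, $\lambda(\{\sigma\}\times\cdot)$ has the same null sets as $\pi_{\sigma_1}$ for each $\sigma$. Write $f_\vartheta=f(\sigma,p(\vartheta,\alpha))$, and set

$$P_\vartheta=\int f_\vartheta\,d\lambda,\qquad M_\vartheta=\int f_\vartheta f_\theta'\,d\lambda .$$

Both are continuous in $\vartheta$ by dominated convergence, and $P_\theta=P$. Since $f_\theta$ is continuous in $\alpha$, the positive semidefinite matrix $M_\theta$ has kernel $K^*$.

Let $V=(K^*)^\perp$. There is then $c>0$ such that $\|M_\vartheta\zeta\|\ge c\|\zeta\|$ for all $\zeta\in V$ and all $\vartheta$ near $\theta$. Moreover $M_\vartheta V\subset K_\vartheta^\perp$ and $\dim K_\vartheta^\perp=\dim V$. Hence $M_\vartheta V=K_\vartheta^\perp$.

If $\widetilde P\perp K_\vartheta$, then $\widetilde P-P_\vartheta\in K_\vartheta^\perp$. Thus $\widetilde P-P_\vartheta=M_\vartheta\zeta$ for some $\zeta$ with $\|\zeta\|\le\|\widetilde P-P_\vartheta\|/c$. For small $\varepsilon$ we have $\|\zeta\|\le1/2$. Since $\|f_\theta\|\le1$, the measure $d\widetilde\lambda=(1+f_\theta'\zeta)\,d\lambda$ is non-negative, and $\int f_\vartheta\,d\widetilde\lambda=\widetilde P$. Summing the coordinates shows that $\widetilde\lambda$ has mass one, so Lemma 1 applies.

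For the last assertion, take $K_\vartheta=K^*$ and $\widetilde P=P$. ∎

## B Proof of Theorem 1

For a function $\phi$ and a history or node $h$, let $v_h(\sigma,p)$ be the mean of $\phi$ when the process starts at $h$ and then follows $\sigma$. This is a polynomial in $p$, and

$$v_n=p_{x(n)}v_{(n,1)}+(1-p_{x(n)})v_{(n,0)}.\tag{A1}$$

We use the following counterpart of BDG's Lemma 2.

**Invariance.** *Let $p\in(0,1)^{\mathcal X}$, and suppose that $\phi'f(\sigma,p)=0$ for all rules with $\sigma_1=x_1$. Then, at histories and nodes that start with $x_1$, $v_h(\sigma,p)$ does not depend on $\sigma$. In particular, $v_h=v_{(h,x)}$ for all $x\in A(h)$. At the initial node, $v=0$.*

To see this, take two rules and a history $h$. Modify the rules outside the subtree rooted at $h$ so that they agree there and can reach $h$. This leaves both values of $v_h$ unchanged. The difference between the two values of $\phi'f$ is zero. It also equals the positive probability of reaching $h$ times the difference between the two values of $v_h$. The claim for nodes follows from (A1).

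Now let $\phi\in K^*$. We show by backward induction that, as polynomials in $p$ and independently of $\sigma$:

- $v_h$ is a constant at each free or complete history;
- $v_n$ is a polynomial in $p_{x(n)}$ alone, whose degree is at most the length of the longest forced run starting at $n$.

The first claim is clear at complete histories. At a node $n$, each $(n,y)$ is complete, free, or forced with next covariate $x(n)$. So (A1) gives the second claim.

At a free history $h$, take distinct $a,b\in A(h)$. By invariance, the polynomials $v_{(h,a)}(p_a)$ and $v_{(h,b)}(p_b)$ agree at $p(\theta,\alpha)$ for all $\alpha\in\mathcal S_{x_1}$. Their degrees are at most $r_a$ and $r_b$. By (2) they are the same constant, which gives the first claim.

At an initial node, $v$ is a polynomial in $p_{x_1}$ of degree at most $r_{x_1}$ that vanishes on $\mathcal S_{x_1}$. By (2) it is zero. Hence $\phi$ is link-free, and Lemma 2 applies. ∎

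## C Proofs of Corollaries 1 and 2

**Corollary 1.** Here $r_0=1$ and $r_1=T-1$. The powers of $F(\theta+\alpha)$ are linearly independent, since this function takes infinitely many values. If no polynomial $Q$ exists, the functions (2) are therefore independent, and Theorem 1 applies.

Suppose that $Q(u)=\sum_{i<T}c_iu^i$ exists, and put $\widehat Q=c_0+\sum_{i\ge1}c_iY_2\cdots Y_{i+1}$. In any structure with coefficient $\vartheta$ that generates $P$,

$$\mathbb E\big[(1-X_2)Y_2+X_2\widehat Q-Y_1\big]=\mathbb E\big[X_2\{Q(F(\vartheta+\alpha))-F(\alpha)\}\big]=\mathbb E\big[X_2\{F(\alpha+\vartheta-\theta)-F(\alpha)\}\big].$$

The left side depends only on $P$, and taking $\vartheta=\theta$ shows that it is zero. The right side has the sign of $\vartheta-\theta$. Hence $\vartheta=\theta$. ∎

**Corollary 2.** Let $a\ne b$. As $\alpha\to-\infty$,

$$\log\big[F(\theta'a+\alpha)^iF(\theta'b+\alpha)^j\big]=-\tfrac{i+j}{2}\alpha^2-(i\theta'a+j\theta'b)\alpha+O(\log|\alpha|).$$

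The two displayed coefficients determine $(i,j)$. So one term dominates in any non-trivial linear combination of these monomials. The combination is thus a non-zero analytic function, and it cannot vanish on $\mathcal S_{x_1}$.

This proves (2), and Theorem 1 gives the first case. If $|\mathcal X|=2$, it shows that for $\phi\in K^*$ each polynomial $\phi'f(\sigma,\cdot)$ is zero. Lemma 2 then gives the second case. ∎

## D Proof of Proposition 1

**Preliminaries.** Let $\vartheta$ be separating and put $z=e^\alpha$. Then $p_x=e^{\vartheta'x}z/(1+e^{\vartheta'x}z)$ vanishes at $z=0$ and has one simple pole, at $z_x=-e^{-\vartheta'x}$. These poles are distinct. For $x\neq b$, the value of $p_x$ at $z_b$ is finite and differs from $0$ and $1$.

For a vector $d=(d_x)$ of non-negative integers, let $L(d)$ be the space of rational functions of $z$ that are bounded at infinity and whose only poles are at the $z_x$, with orders at most $d_x$. By partial fractions, $1$ and the powers $p_x^j$, $1\le j\le d_x$, form a basis of $L(d)$. A non-zero element has at most $\sum_xd_x$ zeros. This proves the claim about (2) made after Theorem 1.

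Each $\phi'f(\sigma,p(\vartheta,\cdot))$ lies in $L(T,\dots,T)$. If it vanishes at more than $|\mathcal X|T$ points, it vanishes identically. The functions that are FHR at $\vartheta$ therefore form the space

$$K(\vartheta)=\{\phi:\ \phi'f(\sigma,p(\vartheta,\alpha))=0\text{ for all }\sigma\text{ and all }\alpha\in\mathbb R\}.$$

Under Assumption 2, $K^*=K(\theta)$.

**Part (i).** For any $\vartheta$, with $\rho=e^{\vartheta'(b-x)}$, we have $p_b(1-p_x)=\rho\,p_x(1-p_b)$. Equivalently,

$$p_x\big[p_b+\rho(1-p_b)\big]=p_b,\qquad(1-p_x)\big[1-p_b+p_b/\rho\big]=1-p_b.$$

By (5), it follows that

$$p_xg^+(p_b)+(1-p_x)g(0)=g(p_b)\ \text{ if }y^*=1,\qquad(1-p_x)g^+(p_b)+p_xg(1)=g(p_b)\ \text{ if }y^*=0.$$

By backward induction, $U_h(g,j)$ has mean $g(p_b)$ given $h$, under every rule. So for $\phi=\phi_{n,b,j}(\vartheta)$,

$$v_{(n,0)}=p_b^j,\qquad v_n=(1-p_{x(n)})p_b^j-e^{\vartheta'(b-x(n))}p_{x(n)}p_b^{j-1}(1-p_b)=0.\tag{A2}$$

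Since $\phi$ is zero unless $n$ is reached, it is FHR. For the same reason,

$$v_{(m,0)}=v_{(m,1)}=0\quad\text{at every node }m\ne n\text{ whose period is at most that of }n.\tag{A3}$$

**Part (ii).** List the nodes in order of non-decreasing period. In a non-trivial linear combination of the functions (6), let $n$ be the first node with a non-zero coefficient. By (A2) and (A3), $v_{(n,0)}$ is a non-trivial combination of the $p_b^j$, and so is non-zero. This proves linear independence.

Now let $\phi\in K(\vartheta)$. By invariance, each $v_h$ is a rational function of $z$ that does not depend on $\sigma$, and $v_h=v_{(h,x)}$ for every $x\in A(h)$. By (A1), the order of the pole of $v_{(h,x)}$ at $z_b$ is at most $\mathbf 1\{x=b\}$ plus the larger of the orders for $v_{(h,x,0)}$ and $v_{(h,x,1)}$. Minimizing over $x$ and using backward induction gives

$$v_h\in L(D(h)).$$

We now go through the list of nodes, subtracting combinations of the functions (6) so that $v_{(m,0)}=v_{(m,1)}=0$ at every node $m$ already treated. On reaching $n$ we have $v_n=0$, because either $n$ is initial or $n=(h,x)$ with $v_h=0$. By (A1),

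$$v_{(n,0)}=-e^{\vartheta'x(n)}\,z\,v_{(n,1)}.$$

Thus $v_{(n,0)}$ and $v_{(n,1)}$ have the same pole orders, and $v_{(n,0)}$ vanishes at $z=0$. It follows that $v_{(n,0)}$ is a combination of the $p_b^j$ with $1\le j\le d_b(n)$.

Subtract from $\phi$ the same combination of the $\phi_{n,b,j}(\vartheta)$. By (A2), this makes $v_{(n,0)}$ and $v_{(n,1)}$ zero. By (A3), it does not affect the nodes already treated. At the end of the list, the remaining function is zero at every complete history. So the functions (6) span $K(\vartheta)$.

**Part (iii).** The inclusion follows from part (i) and Lemma 1. Every $\vartheta$ near $\theta$ is separating, so $\dim K(\vartheta)=N=\dim K^*$. Lemma 2, with $K_\vartheta=K(\vartheta)$ and $\widetilde P=P$, gives the reverse inclusion near $\theta$. ∎

## E Proof of Theorem 2

The *histories on a route* are the $(x^\tau,y^\tau)$ with $t\le\tau<s$. Recursion (3) gives the following extension property.

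**(E)** *Let $1\le j\le d_b(n)$. Each value of $y_t$ begins a $(b,j)$-route from $n$. If $h$ is a history on such a route and $x\in A(h)$, then $(h,x)$ either ends a $(b,j)$-route from $n$ or can be extended to one.*

Indeed, as long as further periods with covariate $b$ are required, (3) supplies an outcome that preserves the defining inequality, whichever covariate is chosen. The route must end by period $T$, because $D_b=0$ at complete histories.

We also use the following notation. Fix a starting node. For a node $m$ in its subtree, let $\mu_m(p)$ be the product of the outcome probabilities along the path from the starting node to $m$, and put

$$w_m=\mu_m\,p_{x(m)}.$$

The corresponding products for $(m,1)$ and $(m,0)$ are $w_m$ and $\mu_m-w_m$. By induction, every such product is a linear combination of $1$ and the $w$'s of the nodes whose outcomes enter it.

### E.1 Balanced designs

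By Proposition 1 and Lemma 2, it suffices to show that each $\phi_{n,b,j}(\theta)$ is link-free.

*Step 1: reduction to a block.* Every history on a route is forced. Otherwise (E) would give two routes with different covariate sequences.

Join a node $m$ to the node $(m,y,x)$ whenever $(m,y)$ is forced. This divides the nodes into subtrees, which we call *blocks*. Let $B$ be the block that contains $n$, and take its root as the starting node. Recursion (4) follows a route until it stops, so it uses only outcomes at nodes of $B$. Therefore

$$\phi_{n,b,j}(\theta)'f(\sigma,p)=\Pr(\text{the root of }B\text{ is reached}\mid\sigma,p)\,\Psi(p),$$

where the polynomial $\Psi$ does not depend on $\sigma$ and belongs to

$$H=\operatorname{span}\big(\{1\}\cup\{w_m:m\in B\}\big).$$

Taking a rule that can reach $B$ shows that $\Psi(p(\theta,\cdot))=0$. We will show that the only element of $H$ with this property is the zero polynomial.

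*Step 2: a spanning set for $H$.* Say that $m\in B$ has *type* $(a,i)$ if it is the $i$-th node with covariate $a$ on its path from the root of $B$.

Let $m\neq m'$ both have type $(a,i)$. Neither precedes the other. Covariates in $B$ are forced, so the two paths separate through different outcomes at their last common node. Along a forced path, (3) shows that $D_a$ is at least the number of remaining periods with covariate $a$. The two continuations from that common node are therefore $(a,i')$-routes for the same $i'\ge1$, and so they match. In particular, $m$ and $m'$ have the same period.

Let $\ell$ be the length of the last spell of these routes, and let $\bar m$ be the first node of that spell on the path to $m$. Matching gives

$$w_m=\mu_{\bar m}\,g(p_a),\qquad w_{m'}=\mu_{\bar m}\,\widetilde g(p_a),$$

where $g$ and $\widetilde g$ have degree $\ell$ and leading coefficients $\pm1$. For a suitable sign, $w_m\mp w_{m'}$ is $\mu_{\bar m}$ times a polynomial in $p_a$ of degree less than $\ell$.

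The $\ell-1$ nodes that precede $m$ in the spell have $w$'s equal to $\mu_{\bar m}$ times polynomials of exact degrees $1,\dots,\ell-1$. Also, $\mu_{\bar m}$ is a combination of $1$ and the $w$'s of earlier nodes. Hence $w_m\mp w_{m'}$ is a combination of $1$ and the $w$'s of nodes that precede $m$. By induction on the period, $H$ is spanned by $1$ and one representative $w_m$ of each type.

*Step 3: independence along the logit curve.* Evaluate a non-trivial combination of this spanning set at $p(\theta,\cdot)$. If only the constant appears, the result is non-zero. Otherwise, among the types with a non-zero coefficient, choose one with the latest period, say $(a,i)$. Its representative has a pole of exact order $i$ at $z_a$.

Every other representative in the combination has fewer than $i$ nodes with covariate $a$ on its path. If not, it would be strictly preceded by a node of type $(a,i)$. Since all nodes of that type have the same period, this would contradict our choice. So the pole does not cancel, and the combination is non-zero.

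Thus $\Psi=0$, which proves the first sentence of part (i).

*Step 4: the assumptions hold almost everywhere.* Let $\mathcal P^\circ\subset\mathcal P_\theta$ consist of the distributions that arise from populations satisfying Assumptions 1 and 2. Assumption 1 says that the law of $\alpha$ given any node has the same null sets as $\pi_{x_1}$. Pooling two populations preserves this property and Assumption 2, so $\mathcal P^\circ$ is convex.

It is also dense in $\mathcal P_\theta$. To approximate a given population, mix each $G(\cdot\mid h,\alpha)$ with a small amount of the uniform law on $A(h)$, and each $\pi_{x_1}$ with a small amount of a law that has enough support points. A dense convex subset of a finite-dimensional convex set contains its relative interior, and hence almost all of it. This completes part (i).

### E.2 Unbalanced designs

Steps 1 to 4 prove the following claim: *if $K(\vartheta)$ is the same for all separating $\vartheta\in\mathbb R^k$, then the design is balanced.* Assume this constancy, and fix a separating $\vartheta_0$.

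*Step 1: the polynomial of a pair of routes.* Take two $(b,j)$-routes from $n$ that begin with $y_t=0$ and $y_t=1$. Call their last nodes $m_0$ and $m_1$, and take $n$ as the starting node. Construct $\phi_{n,b,j}(\vartheta_0)$ with the outcomes $y^*$ chosen along these routes. Let $\sigma$ be a rule that can reach $n$ and follows both routes, and put $\Psi(p)=v_n(\sigma,p)$. Then

$$\Psi=\kappa_0w_{m_0}+\kappa_1w_{m_1}+R,\tag{A4}$$

where $R$ is a combination of $1$ and the $w$'s of the earlier nodes on the two routes.

Both $\kappa_0$ and $\kappa_1$ are non-zero. The polynomials in (6) have exact degree $j$. A step (5) with $x=b$ lowers the degree by one and multiplies the leading coefficient by $\pm1$. A step with $x\ne b$ keeps the degree and multiplies the leading coefficient by $1-\rho$ or $1-1/\rho$, which is non-zero because $\vartheta_0$ is separating. At $m_y$ the recursion thus returns $g(Y_s)$ for an affine $g$ with non-zero slope, and $\kappa_y$ is a non-zero multiple of that slope.

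Since $K(\vartheta)$ is constant,

$$\Psi(p(\vartheta,\cdot))=0\ \text{ as a rational function of }z,\text{ for every separating }\vartheta.\tag{A5}$$

*Step 2: all $(b,j)$-routes from $n$ contain each covariate value equally often.* Apply (A5) with $\vartheta=\epsilon\vartheta_0$ and $z=-e^{\epsilon\xi}$, where $\xi+\vartheta_0'x\ne0$ for all $x$. Then

$$\epsilon p_x=\frac{\epsilon}{1-e^{-\epsilon(\xi+\vartheta_0'x)}}\longrightarrow\frac1{\xi+\vartheta_0'x}\qquad\text{as }\epsilon\downarrow0.$$

Multiply (A5) by $\epsilon^{\deg\Psi}$ and take the limit. The top-degree homogeneous part of $\Psi$ vanishes at $p_x=1/(\xi+\vartheta_0'x)$ for all such $\xi$.

Suppose that the two routes in Step 1 have different covariate counts. By (A4), the top-degree part is then a non-zero multiple of one monomial, or a combination of two distinct monomials with non-zero coefficients. The numbers $\vartheta_0'x$ are distinct, so distinct monomials give non-proportional functions of $\xi$. This is a contradiction.

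Routes that begin with different outcomes therefore have equal counts. By (E) both beginnings occur, so all $(b,j)$-routes from $n$ have equal counts.

*Step 3: they have the same covariate sequence.* Cut a $(b,j)$-route at the $i$-th period after $t$ with covariate $a$. We claim that the result is an $(a,i)$-route from $n$. This is immediate if $a=b$.

Let $a\ne b$. For a history $h$ on a $(b,j)$-route from $n$, let $\nu(h)$ be the number of later periods on that route with covariate $a$. By Step 2, this number does not depend on the route through $h$. By (E), for each $x\in A(h)$ one of two things happens:

- $(h,x)$ ends a route, so that $\nu(h)=0$;
- some $(h,x,y)$ is on a route, and $\nu(h,x,y)=\nu(h)-\mathbf 1\{x=a\}$.

Backward induction in (3) gives $D_a(h)\ge\nu(h)$. Applied to $(n,0)$ and $(n,1)$, this gives $d_a(n)\ge i$. Applied along the cut route, it gives the defining inequalities of an $(a,i)$-route. The claim follows.

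By Step 2, all $(a,i)$-routes from $n$ have the same length. So the $i$-th occurrence of $a$ falls in the same period on all $(b,j)$-routes from $n$. This holds for all $a$ and $i$, so the covariate sequences agree.

*Step 4: they match.* Matching is an equivalence relation, and both initial outcomes occur. If balance fails, there are thus two routes that begin with different outcomes and do not match. Take the first spell in which their numbers of successes differ. Let $a$ be its covariate and $\Delta\neq0$ the difference.

This is not the last spell, so we can cut both routes at the first period after it. By Step 3 the results are again routes. Relabel them as $(b,j)$-routes, where now $b\neq a$, and form $\Psi$ as in Step 1.

In (A4), only $w_{m_0}$ and $w_{m_1}$ contain the highest power of $p_b$. The coefficient of that power is $\pm\kappa_0C_0\pm\kappa_1C_1$, where $C_y$ is the product of the outcome probabilities on route $y$ in the periods with covariate other than $b$. By construction, $C_0/C_1=\{p_a/(1-p_a)\}^{\Delta}$.

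By (A5), this coefficient vanishes at $z=z_b$. At that point $C_0$ and $C_1$ are finite and non-zero, and $p_a/(1-p_a)=-e^{\vartheta'(a-b)}$. Hence

$$e^{\Delta\,\vartheta'(a-b)}=|\kappa_1/\kappa_0|\qquad\text{for every separating }\vartheta .$$

The right side does not depend on $\vartheta$, so this is impossible. The claim is proved.

*Step 5: conclusion.* Let the design be unbalanced. By the claim, there is a separating $\vartheta_1$ with $K(\vartheta_1)\ne K(\theta)$. Both spaces have dimension $N$, so some basis element $\phi^*=\phi_{n,b,j}(\vartheta_1)$ lies outside $K(\theta)$. Thus $\phi^{*\prime}f(\sigma,p(\theta,\alpha))\ne0$ for some $\sigma$ and some $\alpha\in\mathcal S$.

Every proper mixture of this vector $f$ with an element of $\mathcal P_\theta$ lies in $\mathcal P_\theta$. So $\mathcal P_\theta$ is not contained in the hyperplane $\{P:\phi^{*\prime}P=0\}$.

For $P$ outside this hyperplane, consider the map $\vartheta\mapsto\phi_{n,b,j}(\vartheta)'P$. It is a finite linear combination of real exponentials in $\vartheta$. It is non-zero at $\vartheta_1$, and it vanishes on $\Theta^I$. Being analytic, it has a zero set of measure zero. When $k=1$, a non-zero real exponential sum has finitely many real zeros, by Rolle's theorem.

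Finally, let $\mathcal X=\{0,1\}$ and $\rho=e^{\vartheta(2b-1)}$. Recursion (4) meets at most $T-2$ periods with $x\ne b$, and each of these steps is affine in $\rho$ or in $1/\rho$. The exponential factor in (6) is $1$ or $\rho$. The map is therefore a Laurent polynomial in $\rho$ with exponents between $-(T-2)$ and $T-1$. It has at most $2T-3$ positive roots. ∎

## F Proofs of Corollaries 3 and 4

**Corollary 3.** Replacing $X_t$ by $1-X_t$, or $Y_t$ by $1-Y_t$, gives a logit model with coefficient $-\theta$ and a redefined fixed effect. It is therefore enough to treat $A(1,1)=\{0\}$ with arbitrary $\alpha\in\mathbb R$.

Condition on $X_1=1$ and $\alpha$, and let $q=\Pr(X_2=1\mid X_1=1,Y_1=0,\alpha)$. The conditional means of the variables in the numerator and the denominator of (7) are

$$(1-p_1)p_0\,[1-q(1-p_1)]\qquad\text{and}\qquad p_1(1-p_0)\,[1-q(1-p_1)].$$

The second is positive, and the first equals $e^{-\theta}$ times the second. Integrating over $\alpha$ gives (7). The same calculation applies to every structure that generates $P$, which proves (i).

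The designs in (ii) have no forced switch, and $r_0+r_1\le2T$. So Theorem 1 applies. ∎

**Corollary 4.** At any history with $W_t=0$ we have $D_b=0$ for all $b$. If $b$ has first coordinate $0$, adopting at once avoids it. If $b$ has first coordinate $1$, never adopting avoids it.

So every function (6) is attached to a node after adoption. There, $b$ and all the covariates met in (4) have first coordinate $1$. The functions depend on $\vartheta$ only through the differences $\vartheta'(b-x)$, and hence do not depend on its first coordinate. The result follows from Proposition 1(iii). ∎

## G Proof of Remark 1

In both examples $T=4$, $\mathcal X=\{0,1\}$ and $\Theta=\mathcal S=\mathbb R$. Incomplete histories not mentioned are free, and at free histories each covariate value has probability $1/2$. The fixed effect is $N(\eta,1)$, so Assumptions 1 and 2 hold.

**An exceptional population.** Let $\theta\neq0$ and $X_1=X_2=0$. Force $X_4=0$ when $Y_1\ne Y_2$ and $X_3=Y_3=1$. By (3), the only non-zero $d_b(n)$ is $d_0=2$ at the initial node. The $(0,2)$-routes pass through free histories, so the design is not balanced.

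For $\vartheta\neq0$, consider the functions $Y_2-Y_1$ and

$$(Y_2-Y_1)\,Y_3\big[1-X_3+X_3\{Y_4+e^{-\vartheta}(1-Y_4)\}\big].$$

They are linearly independent. They are FHR because, given $Y_1\neq Y_2$, the factor multiplying $Y_2-Y_1$ has mean $p_0$ under every rule. So they span $K(\vartheta)$. The population is symmetric in $(Y_1,Y_2)$, so both have mean zero for every $\vartheta$. By Proposition 1(iii), $\Theta^I$ contains an interval.

**Two points.** Let $X_1=1$. Force $X_2=Y_1$, force $X_3=0$ after $Y^2=(0,1)$, and force $X_4=1$ after $Y^3=(0,1,1)$. The only non-zero $d_b(n)$ is $d_1=1$ at the initial node. The two routes have different lengths, so the design is not balanced. With $\rho=e^\vartheta$, the single function (6) is

$$(1-Y_1)Y_2\big[\rho+(1-\rho)Y_3\{\rho+(1-\rho)Y_4\}\big]-Y_1(1-Y_2).$$

Its population mean given $\alpha$ factors as

$$(\rho-e^\theta)\,p_0(1-p_1)^2\,(1+p_0-\rho p_0).$$

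The moment equation is therefore a quadratic in $\rho$, with roots $e^\theta$ and $1+1/\bar p(\eta)$, where

$$\bar p(\eta)=\frac{\mathbb E[p_0^2(1-p_1)^2]}{\mathbb E[p_0(1-p_1)^2]}.$$

This ratio is the mean of the increasing function $p_0$ in an exponential family on $\mathbb R$ with natural parameter $\eta$. It increases strictly and continuously from $0$ to $1$.

Take $e^\theta=3$, and choose $\eta^*$ with $\bar p(\eta^*)=1/2$, so that $3$ is a double root. Apply Lemma 2 at this population, with $K_\vartheta=K(\vartheta)$. For every distribution near it, each root near $3$ gives a point of the identified set.

For $\eta$ close to but different from $\eta^*$, the two roots are distinct and both are near $3$. The same holds for all sufficiently close distributions in $\mathcal P_\theta$. For each of them, $\Theta^I$ has exactly two points. ∎
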